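# Hardness of Approximate Algebraic Curve and Surface Fitting under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a set $P$ of $n$ points in $\mathbb{R}^d$, let $w_k^*$ be the least distance within which a real algebraic hypersurface of degree at most $k$ passes every point of $P$. This value can be computed exactly in $n^{O(k^d)}$ time. We prove, assuming the Exponential Time Hypothesis (ETH), that for every fixed $d\ge2$ and $0<\delta<1$, approximating it within a factor of $n^{1-\delta}$ requires $n^{\Omega(k^d)}$ time for infinitely many $k$. Thus even a very crude approximation saves at most a constant factor in the exponent. In contrast, the best union of $k$ lines can be $(1+\varepsilon)$-approximated in near-linear time for every fixed $k$.

A slightly larger degree does not remove the difficulty. Under ETH, for small $\gamma>0$ and all large $k$, an algorithm that may use degree $(1+\gamma)k$ still needs $n^{\Omega(\gamma^{-d})}$ time. The proofs use plane curves whose cusps impose dependent conditions, together with congruences satisfied by integer-valued polynomials on a geometric progression.

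## 1 Introduction

**Problem statement and motivation.** Write $Z(f)$ for the real zero set of a polynomial $f$. Given a set $P$ of $n$ points in $\mathbb{R}^d$ and an integer $k\ge1$, we wish to approximate
$$w_k^*(P)=\min_{f\ne0,\ \deg f\le k}\ \max_{p\in P}\ \operatorname{dist}(p,Z(f)),$$
where distance is Euclidean.

Agarwal, Procopiuc and Varadarajan [2] showed that the best fit by $k$ lines can be $(1+\varepsilon)$-approximated in $O(n\log n)$ expected time, for fixed $k$, $d$ and $\varepsilon$. For that problem, approximation removes the complexity of the shape from the exponent. They proposed extending their approach to more complicated shapes. In the plane, a union of $k$ lines is a curve of degree $k$ whose equation splits into linear factors. General curves of degree $k$ are therefore a natural test of this program. They even look easier, because their equations form a vector space and deciding whether $w_k^*=0$ is linear algebra.

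**Previous results.** Near-linear approximation schemes are known for fitting one hyperplane, sphere or cylinder, both for the maximum distance [1] and for sums of distances [12]. For two lines in the plane the time is now linear [6]. The algorithm of [2] rests on small certificates, now called coresets. Har-Peled [11] showed that these do not exist for two slabs in $\mathbb{R}^3$, but nevertheless gave a near-linear algorithm for that problem. Edwards and Varadarajan [8] treated any fixed number of slabs on integer inputs of bounded size. The absence of certificates is therefore not evidence of hardness.

Fitting implicit curves and surfaces is also a standard task in computer vision. The usual methods replace Euclidean distance by an algebraic surrogate [20] or use local iteration [9], and do not guarantee a global approximation ratio. Arora and Khot [4] studied related noisy fitting problems with provable guarantees. For fixed $k$ and $d$, the value $w_k^*$ can be computed in $n^{O(k^d)}$ time: eliminate the quantifier in each distance constraint separately, and enumerate the sign conditions of the resulting polynomials [5].

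Megiddo and Tamir [19] proved that covering by $k$ lines is NP-hard when $k$ is part of the input. That hardness comes from the zero-error case, which is easy here. We know of no earlier lower bound for approximating $w_k^*$ in fixed dimension.

**Our results and techniques.** Fix $d\ge2$ and $0<\delta<1$, and assume ETH. We show that an $n^{1-\delta}$-approximation of $w_k^*$ requires $n^{\Omega(k^d)}$ time whenever $k$ is a large multiple of a constant $D=D(d,\delta)$ (Theorem 5.2). For plane curves of these degrees, the optimal exponent is thus $\Theta(k^2)$, with or without approximation. If degree $(1+\gamma)k$ is allowed, the exponent is still $\Omega(\gamma^{-d})$ for small $\gamma$ and large $k$ (Theorem 5.3). Both bounds also hold for least-squares fitting. Standard tools give, in linear time, an $O(n)$-approximation of $w_k^*$ of degree $k$, and a fit within $w_k^*$ of degree $(d+1)k$. So the factor $n^{1-\delta}$ is essentially optimal, and near-linear time requires, and is achieved by, a constant-factor increase in degree.

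The geometric idea is as follows. Perturbing two crossing branches $ab=0$ to a hyperbola $ab=\epsilon$ leaves a stretch of each branch uncovered. If one branch can move, input points on the other branch restrict where this hole may lie. Ordinarily the hole can simply be closed, since the nodes of a plane curve impose independent conditions. We prevent this with a curve $A^2=B^3$, whose cusps impose dependent conditions, a classical phenomenon due to Segre and Zariski (see [21]). The result is a gadget of constant degree that confines one real parameter to an arbitrary list.

We place tiny gadgets at $\Theta(k^d)$ grid points. A single hypersurface can fit them all only if their parameters are the values of one polynomial. To show that this interpolation problem is hard, we route a coloring instance through the grid. The routing idea comes from Marx [17, 15]; here the messages travel along congruences modulo cyclotomic numbers.

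Section 2 fixes notation, Section 3 treats the interpolation problem, and Section 4 builds the gadget. The lower bounds are proved in Section 5 and the complementary algorithms in Section 6.

## 2 Preliminaries

Let $\|f\|$ be the largest absolute value of a coefficient of $f$. Error terms in polynomial identities refer to this norm. Except in Section 3, hidden constants may depend on $d$, $\delta$ and all degrees, which are fixed while an integer $m$ tends to infinity. The point sets we construct lie in a fixed bounded region. We often use the fact that if a fixed linear map sends a vector to $O(\epsilon)$, then the vector is within $O(\epsilon)$ of its kernel.

**Definition 2.1** A polynomial $f$ is *$(r,\zeta)$-near* $P$ if every $p\in P$ is within distance $r$ of a point where $|f|\le\zeta$.

If this holds with $\|f\|=O(1)$, $r\le1$ and $\zeta=O(r^2)$, then Taylor's formula gives
$$|f(p)|=O\bigl(r|\nabla f(p)|+r^2\bigr)\qquad(p\in P).\tag{1}$$

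**Definition 2.2** Let $\Omega_R=\{1,2,4,\dots,2^{R-1}\}^d$ and $o^*=(2^{R-1},\dots,2^{R-1})$. An instance of *list interpolation* consists of sets $L_o\subseteq\mathbb{Z}\cap[-m,m]$ for $o\in\Omega_R$, with $L_{o^*}=\{0\}$. A *solution* is a real polynomial $\psi$ of total degree at most $R$ with $\psi(o)\in L_o$ for all $o$.

Put $T(t)=\prod_{i=0}^{R-1}(t-2^i)$. Reducing modulo $T$ in each variable, we may assume that a solution has degree less than $R$ in each variable.

We use the following known facts.

* **Coloring** [14, 15]. Under ETH there is an $\epsilon_0>0$ such that 3-colorability of $N$-vertex graphs of maximum degree 4 cannot be decided in $O(2^{\epsilon_0N})$ time.
* **The Euler–Jacobi formula** [10]. Suppose bivariate polynomials of degrees $a$ and $b$ have exactly $ab$ common zeros in $\mathbb{C}^2$, and let $J$ be their Jacobian determinant. Then the sum of $U/J$ over these zeros is $0$ for every polynomial $U$ of degree at most $a+b-3$.
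* **Cyclotomic numbers.** Let $\Phi_\ell$ be the $\ell$th cyclotomic polynomial and $\varphi$ Euler's function. Then $2^{\varphi(\ell)-2}\le\Phi_\ell(2)<2^\ell$. For $\ell<\ell'$, the integers $\Phi_\ell(2)$ and $\Phi_{\ell'}(2)$ are coprime unless $\ell'/\ell$ is a prime power. Also, $\sum_{\ell\le x}\ell/\varphi(\ell)\le2x$.

Our lower bounds concern rational inputs, and the running time may include any factor polynomial in the bit length of a coordinate. They extend to randomized algorithms under randomized ETH.

## 3 Hardness of List Interpolation

**Lemma 3.1** *Assume ETH. For every $d\ge2$ there is a $c_d>0$ such that, for every sufficiently large $R$, list interpolation cannot be decided in $O(m^{c_dR^d})$ time.*

**Proof:** Here hidden constants depend only on $d$. Let $G$ be a graph of maximum degree 4 on $N$ vertices, with $N$ large compared with $R$. We name the grid point $(2^{i_1},\dots,2^{i_d})$ by its index $(i_1,\dots,i_d)$.

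*Lowering the degree.* Set $r=\lfloor R/(10d)\rfloor$, $a=\lfloor R/d\rfloor-r$ and $\ell_0=2dr$. A grid point is *live* if all its indices are less than $R-a$. All other points, including $o^*$, get the list $\{0\}$. A reduced solution then has the form $\mu\bar\psi$, where
$$\mu(v)=\prod_{j=1}^d\prod_{i=R-a}^{R-1}(v_j-2^i),\qquad \deg\bar\psi\le R-da.$$
Note that $dr\le R-da<\ell_0$ and $r+2\ell_0\le R-a$. We specify lists for $\bar\psi$ at the live points; multiplying by $\mu(o)$ gives $L_o$.

*Congruences.* Let $S$ be the shift operator on sequences, and put $\chi_\ell(S)=\prod_{j=0}^{\ell-1}(S-2^j)$. This operator annihilates the values at $1,2,4,\dots$ of any univariate polynomial of degree less than $\ell$. For $\ell\le R$, the absolute values of its coefficients sum to at most $2^{R^2}$. Replacing $2$ by a primitive $\ell$th root of unity turns the product into $S^\ell-1$. Therefore
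$$\chi_\ell(S)\equiv S^\ell-1\pmod{\Phi_\ell(2)}.\tag{2}$$
In an integer sequence annihilated by $\chi_\ell$, entries $\ell$ apart are thus congruent modulo $\Phi_\ell(2)$.

Call $\ell\in[\ell_0,2\ell_0)$ *good* if $\varphi(\ell)\ge\ell/32$. At most $\ell_0/8$ integers in this range are not good. For good $\ell$, the moduli $\Phi_\ell(2)$ are pairwise coprime, have $\Omega(r)$ bits each, and have product less than $2^{R^2}$.

*Routing.* The points with all indices less than $r$ are *senders*. Take two senders, possibly equal, on an axis-parallel line. At least $\ell_0-r-\ell_0/4\ge\ell_0/4$ points further along this line have a good index difference from both. These points are live and are not senders. We call them *relays* for the pair.

Place each vertex of $G$ at an independent uniformly random sender, and orient the edges. Route each edge from its tail to its head in $d$ steps, changing the $j$th index in step $j$. Assign a uniformly random relay to each step.

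Every sender along a route is uniformly distributed. So a given sender receives $O(N/r^d)$ vertices and route visits in expectation. For a given $\ell$, it is an end of $O(N/r^{d+1})$ steps whose relay is at difference $\ell$ from it, again in expectation. Disjoint edges have independent routes, so the variances of all these counts sum to at most $N$ times a function of $R$ and $d$. Apply the method of conditional expectations to the sum of squared deviations. For large $N$, this finds in polynomial time a routing that satisfies all the stated bounds.

*The lists.* A *state* of a sender assigns a color to each vertex and each route visit there. A route that starts there must have the color of its tail. A route that ends there must differ in color from its head.

For each good $\ell$, list in a fixed order the colors at the sender's step ends that use difference $\ell$. Encode them as $t$ residues modulo $\Phi_\ell(2)$. A common value $t=O(N/r^{d+2})$ suffices. Chinese remaindering over the good $\ell$ gives digits $y_0,\dots,y_{t-1}\in[0,2^{R^2})$. With $Q=2^{5R^2}$, the sender's list consists of the numbers $\sum_jy_jQ^j$ obtained from its states.

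At every other live point, consider the numbers $\sum_{j<t}y_jQ^j$ with integer digits $|y_j|\le2^{3R^2}$. These digits are unique. Suppose the point is the relay of a step whose ends are at differences $\ell$ and $\ell'$. Reduce the digits modulo $\Phi_\ell(2)$ and modulo $\Phi_{\ell'}(2)$, and decode the colors at the two ends. We keep a number in the list if these colors agree for every step relayed there.

We may take $m=2^{R^2}Q^t=2^{O(N/R^d)}$, and all lists can be built in $2^{O(N/R^d)}$ time.

*Correctness.* A proper coloring gives a state at every sender. For each $j$, interpolate the senders' $j$th digits by a polynomial $\psi_j$ of degree less than $r$ in each variable. Its grid values are integers because $\chi_r$ is monic. By Lagrange's formula, their absolute values are at most $r^d2^{R^2}2^{dRr}\le2^{3R^2}$. By (2), every relay decodes the colors that were sent. Hence $\mu\sum_jQ^j\psi_j$ is a solution.

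Conversely, take a solution, and at each sender choose a state that produces its value. For good $\ell$, the operator $\chi_\ell$ annihilates the live values of $\bar\psi$ on every axis-parallel line. Applied to a single digit position, it gives integers of absolute value at most $2^{4R^2}<Q$. It therefore annihilates each digit position separately. By (2), every relay decodes the true colors of its senders. Colors are then constant along routes, so the coloring is proper.

An $O(m^\beta)$-time algorithm with $\beta\ge1$ would thus decide 3-colorability in $2^{O(\beta N/R^d)}$ time. □

## 4 The Gadget

Fix an integer $q\ge1$, and put $s=q+3$, $e=9s+d$ and $D=6s+e$. We use coordinates $(x,y,z)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^{d-2}$ and identify the plane with $z=0$. Let
$$A=\prod_{i=1}^{3s}(y-i),\qquad B=\prod_{i=1}^{2s}(x-i),\qquad F=A^2-B^3.$$
The plane curve $C=\{F=0\}$ has degree $6s$. Its *cusps* are the points where $A=B=0$.

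For $x$ in a short open interval $I$ with left endpoint $2s$, the polynomial $F(x,\cdot)$ has $6s$ simple positive roots. Choose distinct rationals $x_1,\dots,x_e\in I$, and define
$$H_\xi=(x-x_1)(x-x_2)-\xi y,\qquad E=\prod_{i=3}^e(x-x_i),\qquad W=FEH_0.$$
The intended curve is a perturbation of $FEH_\xi=0$. It has degree $D$, and $\xi$ is the parameter to be confined.

Let $X_0=C\cap Z(E)$ and $X_1=C\cap Z(H_0)$. All these intersections are transversal. For $c\in X_1$ and small $t$, let $c(t)$ be the point of $C\cap Z(H_t)$ near $c$. This is a regular parametrization of $C$ near $c$, and $|H_\xi(c(t))|=\Theta(|t-\xi|)$. Put $X(\xi)=X_0\cup\{c(\xi):c\in X_1\}$.

The first lemma is the reason that holes cannot be closed.

**Lemma 4.1** *For small $\xi$ there are weights $\omega_p$, $p\in X(\xi)$, with $|\omega_p|=\Theta(1)$ and the following property. Let $g(x,y)$ have degree at most $D$, with $|g|,|\partial_xg|\le\epsilon$ at all cusps. Then every $\lambda(x,y)$ of degree at most $q$ satisfies*
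$$\sum_{p\in X(\xi)}\omega_p\,g(p)\lambda(p)=O(\epsilon\|\lambda\|).$$

**Proof:** Division gives $g=A\alpha+B^2\beta+\bar g$, where $\deg\alpha\le D-3s$, $\deg\beta\le D-4s$, $\deg_y\bar g<3s$ and $\deg_x\bar g<4s$. At the cusps, $\bar g$ has the same values and $x$-derivatives as $g$. Hermite interpolation gives $\|\bar g\|=O(\epsilon)$.

The leading forms of $F$ and $EH_\xi$ are $y^{6s}-x^{6s}$ and $x^e$, which are coprime. By Bézout's theorem, the $6se$ points of $X(\xi)$ are all their common zeros. At these points $A^2=B^3\ne0$, so
$$(A\alpha+B^2\beta)\,B/A=B\alpha+A\beta.$$
The right side has degree at most $D-s$. Its product with $\lambda$ therefore has degree at most $D-3$. Apply the Euler–Jacobi formula, and take $\omega=B/(AJ)$. □

We use the scales
$$\rho=m^{3q},\quad h=\rho^{-3}m^{-7},\quad h_j=m^{3j}h,\quad \eta=h_{q+1},\quad\tau=\eta^2,\quad w=\tau^4.$$
They satisfy $\rho h_1=\eta$, $\rho\tau=h/m$ and $\rho w\le\tau^3$. The intended error is $O(w)$, and $\rho$ will be the approximation gap.

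Choose distinct *sites* $c_0,\dots,c_q\in X_1$. For each $j$, multiply $A$ by $12s-1$ linear factors to obtain a polynomial equal to $1$ at $c_j(\xi)$ and to $0$ at $c(\xi)$ for all other $c\in X_1$. This can be done smoothly in $\xi$. Let $g_\xi$ be the sum of these polynomials with weights $h_j$. Then $A$ divides $g_\xi$, its degree is at most $D-d$, and
$$g_\xi(c_j(\xi))=h_j,\qquad g_\xi(c(\xi))=0\ \text{ if $c\in X_1$ is not a site}.$$
For $\xi=O(\eta)$ we have $\|g_\xi\|=O(\eta)$ and $\|g_\xi-g_0\|=O(\tau)$.

For a list $L\subseteq\mathbb{Z}\cap[-m,m]$, the gadget $P(L)$ consists of five groups of points. The first two are repeated for all $z\in\{0,\dots,D\}^{d-2}$. The others lie in the plane.

1. *Base points.* Take all points of $C$ above $D+1$ further rational values in $I$. Take also $D+1$ fixed rational points off $C$ on each line $x=x_i$, $i\ge3$.
2. *Pins.* Take $(x_i,0)$ and $(x_i,w/h_1)$ for $i=1,2$.
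3. *Cusp points.* Take each cusp, and the nearby point of $C$ where $(B,A)=(\tau^2,\tau^3)$.
4. *Offset points.* For $c\in X_0$, let $p_c$ be the nearby point of $C$ whose $x$-coordinate is larger by $\tau$. Then $|\nabla W(p_c)|=\Theta(\tau)$. Take
$$\hat p_c=p_c-wg_0(c)\,\nabla W(p_c)/|\nabla W(p_c)|^2.$$
5. *Test points.* Let $\mathcal T$ be the union, over $0\le j\le q$, of the multiples of $h_j/(\rho m)$ in $[-mh_{j+1},mh_{j+1}]$. Take $c(t)$ for all $c\in X_1$ and $t\in\mathcal T$, with two exceptions. Omit $c_j(t)$ if $j\ge1$ and $|t|<h_j$. Omit $c_0(t)$ if $\operatorname{dist}(t,mhL)<h$.

There are $O(\rho m^5)$ points in all. The *reference gadget* $P^*$ is $P(\{0\})$ together with $(x_i,-1,z)$ and $(x_i,-2,z)$, for $i=1,2$ and the same values of $z$ as above.

The offset points measure a perturbation very accurately. Let $f=FEH_\xi+wg$, where $\xi=O(\eta)$ and $\|g\|=O(\rho)$. We have $|\hat p_c-p_c|=O(w/\eta)$, and so $W(\hat p_c)=-wg_0(c)+O(w^2/\tau)$. Near $c$, also $FEH_\xi=(1+O(\eta))W$. It follows that
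$$f(\hat p_c)/w=g(c)-g_0(c)+O\bigl(\tau(1+\|g\|)\bigr),\qquad|\nabla f(\hat p_c)|=\Theta(\tau).\tag{3}$$

**Lemma 4.2** *Let $\xi\in mhL$ and $f=FEH_\xi+wg_\xi$. Within distance $O(w)$ of every $p\in P(L)$, the polynomial $f$ takes values of both signs and of magnitude $\Omega(w^3)$. The same holds for $P^*$ when $\xi=0$.*

**Proof:** Note that $|\xi|\le h_1/m$. If $|f(p)|=O(w|\nabla f(p)|)$ and $|\nabla f(p)|=\Omega(\tau^3)$, it suffices to move a large constant times $w$ in both directions along the gradient. This covers the following cases.

* At base points, pins and the extra points of $P^*$, we have $f=O(w)$ and $|\nabla f|=\Theta(1)$.
* At offset points, (3) gives $f=O(w\tau)$ and $|\nabla f|=\Theta(\tau)$.
* At the point next to a cusp, $|\nabla f|=\Theta(\tau^3)$. Also $f=O(w\tau^3)$ there, since $A$ divides $g_\xi$.

On the horizontal line through a cusp we have $f=-B^3EH_\xi$. So at a cusp it suffices to move by $\pm w$ along this line.

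Finally, let $p=c(t)$ be a test point. Use $(a,b)=(FE,H_\xi)$ as local coordinates at $c(\xi)$. Then $f=ab+wg_\xi$ and $p=(0,b_0)$, where $|b_0|=\Theta(|t-\xi|)$. If $c=c_j$, the omissions ensure that $|t-\xi|\ge h_j/2$. Hence $g_\xi(c(\xi))=O(|b_0|)$, whether or not $c$ is a site.

Put $b=b_0$ if $|b_0|\ge w$, and $b=w$ otherwise. At the points $(\pm Kw,b)$,
$$f=\pm Kwb+O\bigl((1+K\eta)\,w|b|\bigr).$$
A large constant $K$ proves the claim. □

We turn to the converse. The first two groups of points determine the rough form of a fitting polynomial, and the other three confine its parameter.

**Lemma 4.3** *Let $\deg f\le D$ and $\|f\|=O(1)$, and let $f$ be $(O(\rho w),O(w^2))$-near $P(L)$. Then*
$$f=FE\bigl(\kappa H_0+\kappa'y^2+y\,b(x,z)\bigr)+O(\rho w),$$
*where $\kappa,\kappa'$ are scalars and $b$ is affine with $\|b\|=O(\eta)$. For $P^*$, we have in addition $\kappa'=O(\rho w)$ and $\|b\|=O(\rho w)$.*

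**Proof:** A polynomial of degree at most $D$ that vanishes at the base points is divisible by $FE$. Indeed, it vanishes on the hyperplanes $x=x_i$, $i\ge3$. Its remainder on division by $F$ in the variable $y$ has $y$-degree less than $6s$ and total degree at most $D$, so the remainder is zero by interpolation.

By (1), $f=O(\rho w)$ on the gadget. Therefore $f=FEH+O(\rho w)$ for some quadratic $H=a(x,z)+y\,b(x,z)+\kappa'y^2$ of bounded norm.

The product $FE$ is bounded away from zero at the pins and at the extra points of $P^*$. The pins with $y=0$ give $a=\kappa H_0+O(\rho w)$. The other pins give $\|b\|=O(\rho h_1+w/h_1)=O(\eta)$. The points with $y=-1$ and $y=-2$ give the last assertion. □

**Lemma 4.4** *Let $f=FEH_\xi+wg$, where $\xi=O(\eta)$, $\deg g\le D$ and $\|g\|=O(\rho)$. If $f$ is $(O(\rho w),O(w^2))$-near $P(L)$, then $\operatorname{dist}(\xi,mhL)\le2h$.*

**Proof:** At a gadget point $p\in C$, inequality (1) becomes
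$$|g(p)|=O\bigl(\rho\,|H_\xi(p)|\,|\nabla F(p)|+\rho^2w\bigr).\tag{4}$$
From now on we restrict $g$ to the plane. By (4), $g=O(\rho\tau^3)$ at each cusp and at the point next to it. These two points differ by $\Theta(\tau^2)$ in $x$ and by $O(\tau^3)$ in $y$. Hence $\partial_xg=O(\rho\tau)$ at the cusp.

Since $A$ divides $g_\xi$, Lemma 4.1 applies to $\Delta=g-g_\xi$ with $\epsilon=O(\rho\tau)=O(h/m)$. Moreover, (1) and (3) show that $\Delta=O(h/m)$ on $X_0$.

We proceed through $j=q,q-1,\dots,0$, assuming at stage $j$ that $\xi=O(h_{j+1})$. This holds at the first stage. Choose $t\in\mathcal T$ with $|t-\xi|\le h_j/(\rho m)$. By (4) and the bound on $\|g\|$,
$$g(c(\xi))=O(h_j/m)\quad\text{whenever } c(t)\in P(L).\tag{5}$$
In particular, $\Delta(c(\xi))=O(h_j/m)$ for every $c\in X_1$ that is not a site.

Let $\lambda$ be a product of $q$ linear factors, of bounded norm, that equals $1$ at $c_j(\xi)$ and vanishes at $c_i(\xi)$ for $i\ne j$. In the sum of Lemma 4.1, every term other than that of $c_j(\xi)$ is now $O(h_j/m)$. So is the total. Consequently
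$$g(c_j(\xi))=h_j+O(h_j/m).$$
For large $m$, comparison with (5) shows that $c_j(t)$ was omitted. If $j\ge1$, then $|\xi|\le2h_j$, which is the assumption of the next stage. If $j=0$, the lemma follows. □

## 5 The Reduction

We first describe how to put small point sets at the points of $\Omega_R$. For small $\sigma>0$, let
$$\Psi(v)=\bigl(T(v_1),\dots,T(v_d)\bigr)/\sigma.$$
For $o\in\Omega_R$, let $\iota_o$ be the local inverse of $\Psi$ with $\iota_o(0)=o$. On a fixed bounded region, $\iota_o$ multiplies distances by $\Theta(\sigma)$.

The leading form of $v^a\Psi(v)^\alpha$ is a multiple of $v^{a+R\alpha}$. Every polynomial $f$ therefore has a unique representation
$$f(v)=\hat f(v,\Psi(v)),\qquad\hat f(v,u)=\sum_{a\in\{0,\dots,R-1\}^d}\ \sum_\alpha f_{a,\alpha}v^au^\alpha,$$
and
$$\deg f=\max\{|a|+R|\alpha|:f_{a,\alpha}\ne0\}.\tag{6}$$
Put $f_o(u)=\hat f(o,u)$. For bounded $u$, and by interpolation on $\Omega_R$,
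$$f(\iota_o(u))=f_o(u)+O(\sigma\|\hat f\|),\qquad\max_o\|f_o\|=\Theta(\|\hat f\|).\tag{7}$$

Given an instance of list interpolation, set $k=RD$ and $\sigma=w^4$, and define
$$P=\iota_{o^*}(P^*)\ \cup\bigcup_{o\ne o^*}\iota_o(P(L_o)).$$

**Lemma 5.1** *If the instance has a solution, then $w_k^*(P)=O(\sigma w)$. Conversely, the instance has a solution if some $f$ with $\deg f\le k$ and $\|f\|=1$ is $(O(\rho\sigma w),O(\sigma^{D+1}))$-near $P$.*

**Proof:** Let $\psi$ be a reduced solution, and put $\xi_o=mh\,\psi(o)$. Let $\Lambda_o$ be the Lagrange basis polynomials of $\Omega_R$. Define $f$ by
$$\hat f(v,u)=W(u)-mh\,\psi(v)\,(yFE)(u)+w\sum_o\Lambda_o(v)\,g_{\xi_o}(u).$$
In (6), the three terms contribute at most $RD$, $R+R(D-1)$ and $dR+R(D-d)$. Hence $\deg f\le k$. Also $\|\hat f\|=O(1)$ and $f_o=FEH_{\xi_o}+wg_{\xi_o}$. The sign changes of Lemma 4.2 survive the error $O(w^4)$ in (7). So $f$ has a zero within $O(\sigma w)$ of every point of $P$.

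For the converse, (6) shows three things. Each $f_o$ has degree at most $D$. Its homogeneous part of degree $D$ does not depend on $o$. Each of its coefficients of degree $D-1$ is a polynomial of degree at most $R$ in $o$.

Rescale $f$ so that $\|\hat f\|=1$. This multiplies it by $O(\sigma^{-D})$. By (7), each $f_o$ is then $(O(\rho w),O(\sigma))$-near its gadget, and Lemma 4.3 applies.

At $o^*$ we obtain $f_{o^*}=\kappa W+O(\rho w)$. Compare the parts of degree $D$. For every $o$, the quadratic factor in Lemma 4.3 must have degree-two part $\kappa x^2+O(\rho w)$. Thus
$$f_o=FE(\kappa H_0+b_oy)+O(\rho w)$$
for scalars $b_o=O(\eta)$. Since $\max_o\|f_o\|=\Theta(1)$, we have $|\kappa|=\Theta(1)$. After division by $\kappa$,
$$f_o=FEH_{\xi_o}+O(\rho w),\qquad\xi_o=O(\eta).$$
By Lemma 4.4 there are integers $i_o\in L_o$ with $\xi_o/(mh)=i_o+O(1/m)$.

Take a monomial of degree $D-1$ that occurs in $yFE$. Its coefficient in $f_o$ is a fixed nonconstant affine function of $\xi_o$, up to $O(\rho w)$. Hence the integer vector $(i_o)$ is within $O(1/m)$ of the space of value vectors of polynomials of degree at most $R$. This space is cut out by fixed linear equations with integer coefficients. For large $m$, the vector $(i_o)$ satisfies them exactly. □

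Take $q=\lceil2/\delta\rceil$. The set $P$ has $n=O(m^{3q+5})$ points, so $n^{1-\delta}=o(\rho)$. By Lemma 5.1, $w_k^*(P)$ is $O(\sigma w)$ for solvable instances and exceeds $\rho\sigma w$ for the others.

The coordinates of $P$ are algebraic numbers of bounded degree with $O(\log m)$-bit descriptions. We round each point, within distance $\sigma w$, to a rational point with $O(\log m)$ bits. This takes polylogarithmic time per point [5] and changes $w_k^*$ by at most $\sigma w$.

An $O(n^\beta)$-time $n^{1-\delta}$-approximation, with $\beta\ge1$, would therefore decide list interpolation in $O(m^{(3q+6)\beta})$ time. Lemma 3.1 now yields our main theorem.

**Theorem 5.2** *Assume ETH, and let $d\ge2$ and $0<\delta<1$. There are $c>0$ and an integer $D$ such that, for every sufficiently large multiple $k$ of $D$, no $O(n^{ck^d})$-time algorithm can distinguish $w_k^*(P)\le r$ from $w_k^*(P)>n^{1-\delta}r$, given $r>0$ and a set $P$ of $n$ points in $\mathbb{R}^d$.*

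A second use of the grid produces a gap in the degree as well. Given a small $\gamma>0$, let $k_0$ be the largest multiple of $D$ not exceeding $1/(2\gamma)$. Let $P$ be the set of Lemma 5.1 for degree $k_0$. For large $k$, the integer $R'=\lfloor k/k_0\rfloor$ satisfies
$$R'k_0\le k,\qquad(1+\gamma)k<R'(k_0+1).$$
Form $\Psi'$ and $\iota'_o$ with the parameters $R'$ and $\sigma'=\sigma^{D+1}$, and put $P'=\bigcup_{o\in\Omega_{R'}}\iota'_o(P)$. Then $|P'|=O(|P|)$.

If the list instance is solvable, compose a fitting polynomial for $P$ with $\Psi'$. This gives $w_k^*(P')=O(\sigma'\sigma w)$.

Conversely, suppose $f\neq0$ has degree at most $(1+\gamma)k$ and has a zero within $\rho\sigma'\sigma w$ of every point of $P'$. By (6), every $f_o$ has degree at most $k_0$. Normalize so that $\|\hat f\|=1$, and choose $o$ with $\|f_o\|=\Theta(1)$. By (7), this $f_o$ is $(O(\rho\sigma w),O(\sigma'))$-near $P$. Lemma 5.1 shows that the instance is solvable. Rounding within $\sigma'\sigma w$, we obtain the following.

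**Theorem 5.3** *Assume ETH, and let $d\ge2$ and $0<\delta<1$. There is a $c>0$ such that, for every sufficiently small $\gamma>0$ and every $k$ sufficiently large in terms of $\gamma$, no $O(n^{c\gamma^{-d}})$-time algorithm can distinguish $w_k^*(P)\le r$ from $w^*_{\lfloor(1+\gamma)k\rfloor}(P)>n^{1-\delta}r$.*

In the two cases of either theorem, the least sum of squared distances is at most $nr^2$ and more than $n^{2-2\delta}r^2$, respectively. Applying the theorems with $\delta/2$ gives the same lower bounds for least-squares fitting.

## 6 Complementary Algorithms

The next two propositions are assembled from standard tools, and serve to show how little room the lower bounds leave. We fix $k$ and $d$ and work in the real RAM model, where algebraic problems of constant size take constant time. The first uses semidefinite relaxation and random rounding, in the spirit of [16].

**Proposition 6.1** *A hypersurface of degree at most $k$ that passes within $O(n)\,w_k^*(P)$ of every point of $P$ can be found in $O(n)$ expected time.*

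**Proof:** Write $f(p+u)=\sum_\alpha f_\alpha(p)u^\alpha$, and let $\nu=\binom{k+d}{d}$. If $\operatorname{dist}(p,Z(f))\le r$, then by Cauchy–Schwarz
$$f(p)^2\le\nu\sum_{\alpha\ne0}r^{2|\alpha|}f_\alpha(p)^2.$$
These constraints are linear in $f\otimes f$. Replace $f\otimes f$ by a positive semidefinite matrix $M$ of trace 1, and minimize $r\ge0$. This is a quasiconvex program of fixed dimension, so it can be solved in $O(n)$ expected time [3, 7]. Its value $r$ is at most $w_k^*$. Write $M=\sum_if_i\otimes f_i$ with linearly independent $f_i$. If $r=0$, return $f_1$.

Otherwise, let $\beta_p$ be the maximum of $r^{|\alpha|}|f_{i,\alpha}(p)|$ over all $i$ and all $\alpha\ne0$. The constraints give $|f_i(p)|=O(\beta_p)$, and hence $\beta_p>0$. Let $f=\sum_it_if_i$, with the $t_i$ independent and uniform in $\{1,\dots,2n\}$. Fix $p$ and a maximizing pair $(i,\alpha)$. Given the other coefficients, at most one value of $t_i$ makes $r^{|\alpha|}|f_\alpha(p)|<\beta_p/2$. So with probability at least $1/2$ this happens for no $p$, and we repeat until that is the case.

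Put $\bar r=Knr$ for a large constant $K$, and let $N_p=\max_{\alpha\ne0}\bar r^{|\alpha|}|f_\alpha(p)|$. Then $|f(p)|=O(N_p/K)$ for all $p$.

Averaging over balls of radius $\bar r$ preserves leading forms, so it is invertible on polynomials of degree at most $k$. Return the polynomial $\tilde f$ whose average is $f$. If $\tilde f$ had no zero within $\bar r$ of $p$, then $|f(p)|$ would be the mean of $|\tilde f|$ over that ball. By scaling and equivalence of norms, this mean is $\Omega(N_p)$. For large $K$ this is a contradiction. □

The second combines Clarkson's reweighting [7], as used in [2], with the counting argument behind Matoušek's fractional Helly theorem [18].

**Proposition 6.2** *A hypersurface of degree at most $(d+1)k$ that passes within $w_k^*(P)$ of every point of $P$ can be found in $O(n)$ expected time.*

**Proof:** Suppose the exact algorithm takes $O(N^b)$ time on $N$ points, where $b\ge1$ is an integer. Put $t=2b$ and $\Lambda=(3n)^{1/t}$. Start with unit weights and perform $K$ rounds, where $K$ is a large constant.

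In each round, solve the problem exactly on a weighted random sample of $O(K\Lambda\log(K\Lambda))$ points. A point is *missed* if its distance from the resulting hypersurface exceeds the sample's optimum, which is at most $w_k^*$. By the $\varepsilon$-net theorem [13], the missed points carry at most a $1/(K\Lambda)$ fraction of the weight with probability at least $1/2$. Resample until they do, and then multiply their weights by $\Lambda$. A round takes $O(n)$ expected time.

The total weight stays below $3n=\Lambda^t$, so every input point is missed fewer than $t$ times. The $K$ neighborhoods are semialgebraic sets of constant complexity, and hence have $O(K^d)$ membership patterns [5]. So at most $2^t\cdot O(K^d)<\binom K{d+1}$ sets of $d+1$ rounds miss a common input point. Find any other set of $d+1$ rounds, and return the product of its polynomials. □

Two questions remain. The least factor by which the degree must grow to permit near-linear time is, under ETH, larger than $1$ and at most $d+1$, and we do not know its value. Our lower bounds also require large degree, and say nothing about conics or cubics.
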